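# Word-of-mouth learning and the replicator dynamics: an exact equivalence and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper asks which evolutionary dynamics can result from learning. Players in a continuum population observe the pay-offs of two actions with Gaussian noise of constant intensity $\sigma$, and have always passed on their experience in pairwise meetings at rate $\gamma$. If each chooses the action with the larger sum of average reported pay-offs, the population follows the replicator dynamics exactly, with speed $\sqrt{2\gamma}/\sigma$, whether pay-offs are constant or frequency-dependent. We characterize all Lipschitz dynamics, at rest under equal pay-offs, that any learning rule can generate in this setting for all bounded pay-off paths. Among those favoring the better action, only the replicator dynamics attains the highest peak speed. Without meetings only the trivial dynamic can be generated. For more than two actions we determine the highest attainable speed of the replicator dynamics up to the factor $\pi$.

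*JEL classification:* C72; C73; D83

*Keywords:* Learning; Melioration; Word of mouth; Replicator dynamics; Logit choice; Matching law; Frequency-dependent pay-offs

## 1. Introduction

Economists who use the replicator dynamics rarely have genetic selection in mind. They mean that people learn, and they trust that learning moves a population in the way selection would. Two justifications have been offered for this trust.

The first starts from individual reinforcement. Börgers and Sarin (1997) obtain the replicator dynamics as a limit for small learning steps, on bounded time intervals. Exponential weighting of cumulated pay-offs yields the dynamics exactly (Rustichini, 1999; Hofbauer et al., 2009), but it postulates the logit form of choice, and noise destroys the identity (Mertikopoulos and Moustakas, 2010). Brenner and Witt (2003) show what goes wrong in a population of players who follow the melioration principle of Herrnstein and Prelec (1991). The players differ in their luck, their behavior drifts apart, and the resulting variance slows the population down. It may even come to rest away from equilibrium. Related effects of aggregation are studied by Hopkins (1999) and Lahkar and Seymour (2013).

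The second justification is imitation (Björnerstedt and Weibull, 1996; Schlag, 1998; for finite populations see Celis et al., 2017, and Lazarsfeld and Alistarh, 2023). It gives the replicator dynamics exactly if the switching probabilities are suitably linear in the pay-offs. Since players switch only when they meet somebody, the speed is proportional to the rate of meetings.

These results concern particular rules. They leave three questions open. Is the loss found by Brenner and Witt a defect of melioration, or of individual learning as such? How much communication is needed to remove it? And why should the replicator dynamics appear, rather than some other law of motion?

We answer these questions for a continuum of players who observe the pay-offs of two actions with Gaussian noise and hear each other's experience in pairwise meetings. Suppose that each player averages the reports about each past date, adds up the averages, and takes the action which is ahead. This rule has no learning rate and no random choice. Nevertheless, with a stationary history of meetings, the population obeys the replicator equation exactly and at all times. Its speed is proportional to the *square root* of the meeting rate, and no learning rule generates the replicator dynamics at a higher speed.

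Word-of-mouth learning goes back to Ellison and Fudenberg (1995) and Banerjee and Fudenberg (2004). Our model of communication is that of information percolation (Duffie and Manso, 2007; Duffie et al., 2009, 2010), where the unknown quantity is constant. Choosing a perturbed leader is Hannan's (1957) idea. That the logistic law is a scale mixture of normal laws is due to Andrews and Mallows (1974); see Biane et al. (2001) for the mixing law. What appears to be new is that pairwise meetings produce precisely this mixture, and that it bounds what any learning rule can achieve. The converse uses the method of diffuse priors and is a relative of Hájek's (1970) convolution theorem.

Section 2 presents the model, the exact equivalence, and an approximate version for discrete time and non-Gaussian noise. Section 3 characterizes the dynamics that learning can generate and then admits more than two actions. Section 4 asks how closely any population of learners can obey the matching law under frequency-dependent pay-offs. Section 5 concludes. All proofs are collected in Appendix A.

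## 2. Word-of-mouth learning in a 2×2 game set-up

Let $r(t)$ be the share of a continuum of players who choose action 1 at time $t\ge0$, and let $u_i(t)$ be the expected pay-off of action $i$. We write

$$\Delta(t)=u_1(t)-u_2(t),\qquad S(t)=\int_0^t\Delta(s)\,ds .$$

Under random matching with pay-off matrix $\Pi$ we have $u_i=r\,\Pi(i,1)+(1-r)\,\Pi(i,2)$. The matrix may change over time. In particular, it may depend on a weighted average $q$ of past play,

$$\frac{dq}{dt}=\eta\,(r-q),\qquad \eta>0. \tag{1}$$

A single player has no influence on $r$ or $q$. Whatever the game, she therefore faces a deterministic *pay-off path* $(u_1(t),u_2(t))$, which we take to be measurable and locally bounded. She knows neither this path nor the actions of her opponents.

**Assumption 1.** A player's experience consists of the processes

$$dY_i=u_i(t)\,dt+\frac{\sigma}{\sqrt2}\,dW_i,\qquad i=1,2,$$

where $\sigma>0$ and the Brownian motions are independent across actions and players. Experience extends into the infinite past, with $u_1=u_2=0$ before time 0.

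The observed pay-off difference thus has noise intensity $\sigma$. As in Lemma 1 of Brenner and Witt (2003), current evidence on both actions is available.

**Assumption 2.** At the jump times of a Poisson process with rate $\gamma\ge0$, before as well as after time 0, each player meets a randomly drawn informant and is told everything the informant knows.

We use the usual large-population form of this assumption. Traced backwards from time $t$, a player's sources form a tree. It starts with one line, each line splits in two at rate $\gamma$ independently of the others, and different lines carry independent noise. Let $N(s)$ be the number of lines at date $t-s$. This is the number of people whose experience of that date the player knows. It is a Yule process with $N(0)=1$.

A *learning rule* specifies the probability of choosing action 1 as a measurable function of $t$, the tree, the experience along its lines, and independent random numbers attached to the lines. It cannot depend on the pay-off path in any other way. The share $r(t)$ is the expectation of this probability. Since informants act on their own information, the definition covers imitation as well as reinforcement and Bayesian learning.

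Melioration lets the inclination towards an action grow with its advantage in average pay-off. We retain this idea, but take the averages over informants.

**Hypothesis 1 (leader rule).** Let $d\bar Y_i(\tau)$ be the average of the $N(t-\tau)$ reports on action $i$ at date $\tau$ which a player holds at time $t$. She forms the score

$$Z(t)=z_0+\int_{-\infty}^{t}\big(d\bar Y_1(\tau)-d\bar Y_2(\tau)\big), \tag{2}$$

where $z_0$ is a common initial bias. She chooses action 1 if and only if $Z(t)>0$.

Recent dates enter the score with large errors, because few reports on them have arrived. Errors about earlier dates are gradually averaged away. Put

$$\alpha=\frac{\sqrt{2\gamma}}{\sigma},\qquad V=\sigma^2\int_0^\infty\frac{ds}{N(s)},\qquad \Lambda(y)=\frac1{1+e^{-y}},$$

and let $\varepsilon$ be a standard normal variable independent of the tree.

**Lemma 1.** *Let Assumptions 1 and 2 hold with $\gamma>0$. Given the tree, $Z(t)$ is normal with mean $z_0+S(t)$ and variance $V$. Moreover,*

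$$V=\frac{2}{\alpha^2}\sum_{l=1}^\infty\frac{\xi_l}{l^2} \tag{3}$$

*with independent standard exponential variables $\xi_l$, and $\sqrt V\varepsilon$ has the distribution function $\Lambda(\alpha y)$.*

The aggregate consequence is our first main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\gamma>0$. Under Hypothesis 1, for every pay-off path and all $t\ge0$,*

$$r(t)=\Lambda\big(\alpha(z_0+S(t))\big). \tag{4}$$

*Hence, with constant or frequency-dependent pay-offs, $r$ solves the replicator equation*

$$\frac{dr}{dt}=\alpha\,r(1-r)\,\Delta . \tag{5}$$

**Remark.** The players differ in their experience, yet no variance term appears in Eq. (5). Every interior initial state corresponds to some $z_0$. The infinite past serves only to remove a transient. If experience starts at time 0, then $V$ is replaced by $\sigma^2\int_0^t ds/N(s)$, and the error in Eq. (4) tends to zero as $t\to\infty$, uniformly over pay-off paths.

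**Remark.** The factor $r(1-r)$ comes from meetings being pairwise. If a player hears two informants at each meeting, only odd $l$ occur in Eq. (3). The error $\sqrt V\varepsilon$ then has density $\alpha/(\pi\cosh\alpha y)$, and the law of motion becomes $dr/dt=(\alpha/\pi)\sin(\pi r)\,\Delta$.

When meetings are rare, continuous time and Gaussian noise matter little.

**Assumption 1′.** Time is discrete. In each period a player first meets an informant with probability $\gamma\in(0,1)$. She then makes an observation with mean $\Delta(t)$, variance $\sigma^2$, and third absolute central moment at most $\mu$. Observations are independent across players and periods, and $\Delta(t)=0$ for $t\le0$.

Each line of the tree now splits with probability $\gamma$ per period. The score is $z_0$ plus the sum, over all periods up to $t$, of the average known observation.

**Theorem 2.** *Under Assumption 1′ and the leader rule,*

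$$\Big|\,r(t)-\Lambda\Big(\alpha\Big(z_0+\sum_{s=1}^t\Delta(s)\Big)\Big)\Big|\le\rho(\gamma)$$

*for all $t$, all $z_0$ and all pay-off sequences. The function $\rho$ depends only on $\mu/\sigma^3$, and $\rho(\gamma)\to0$ as $\gamma\to0$.*

**Remark.** The comparison is with the replicator dynamics driven by the pay-offs that actually occur, and it holds over the infinite horizon. Under random matching the variance of pay-offs depends on the state, but it can be made constant. Let $A$ and $B$ be two independent draws of the pay-off difference, scaled to $[-1,1]$. With a sign chosen by a fair coin,

$$\tfrac12(A+B)\pm\sqrt{1-\tfrac14(A-B)^2}$$

is bounded and has mean $\Delta(t)$ and variance 1. With this adjustment, Theorem 2 applies to the sampling scheme of Brenner and Witt (2003, Lemma 1) whenever each action is sampled at least twice.

## 3. The dynamics which learning can generate

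We now drop Hypothesis 1 and admit every learning rule. Fix any bound $b>0$. By an *evolutionary dynamic* we mean an equation

$$\frac{dr}{dt}=F(r,\Delta), \tag{6}$$

where $F$ is Lipschitz on $[0,1]\times[-b,b]$ and $F(r,0)=0$. The last condition says that a population at equal pay-offs stays where it is.

The dynamic is *generated by learning* if, for each $r_0\in(0,1)$, there is a learning rule with the following property. For every piecewise constant pay-off path with $|\Delta|\le b$, the share $r(t)$ solves Eq. (6) for all $t\ge0$, with $r(0)=r_0$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. If $\gamma>0$, an evolutionary dynamic is generated by learning if and only if*

1. *$F(r,\Delta)=m(r)\,\Delta$ for some function $m$, and*
2. *for every $r_0\in(0,1)$ there is a measurable function $G$ with values in $[0,1]$ such that*

$$Q(y)=\mathbb E\,G\big(V,\;y+\sqrt V\varepsilon\big) \tag{7}$$

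*satisfies $Q(0)=r_0$ and $Q'=m(Q)$ on $\mathbb R$.*

*In that case $r(t)=Q(S(t))$. If $\gamma=0$, the only evolutionary dynamic generated by learning is $F=0$.*

**Remark.** Isolated learners thus cannot reproduce any non-trivial dynamic of this kind, however sophisticated they are. Condition 1 excludes the Brown–von Neumann–Nash and Smith dynamics (see Sandholm, 2010) at every meeting rate.

**Remark.** The slowdown found by Brenner and Witt reappears in Eq. (7). Suppose that $G(v,z)=H(z)$ for a distribution function $H$, so that a player responds gradually to her score. Then $Q(y)=\int\Lambda(\alpha(y-z))\,dH(z)$, and

$$\frac{dr}{dt}=\alpha\Big[r(1-r)-\operatorname{Var}_{z\sim H}\Lambda\big(\alpha(S(t)-z)\big)\Big]\Delta .$$

This has the form of their Eq. (10). The variance vanishes only for the leader rule.

The function $m$ measures how fast the population responds to a pay-off difference. Theorem 3 gives a sharp limit on it, and the limit singles out the replicator dynamics.

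**Theorem 4.** *Let Assumptions 1 and 2 hold with $\gamma>0$. Every evolutionary dynamic generated by learning satisfies*

$$|m(r)|\le\frac\alpha4,\qquad |r(t)-r(s)|\le\tanh\frac{\alpha\,|S(t)-S(s)|}{4}. \tag{8}$$

*If the first inequality is an equality for a single $r\in(0,1)$, or the second for a single pair of dates with $S(t)\ne S(s)$, then $m(r)=\pm\alpha r(1-r)$ for all $r$.*

*If the dynamic treats the actions alike, $m(r)=m(1-r)$, and starts at $r(0)=1/2$, then*

$$\big|r(t)-\tfrac12\big|\le\big|\Lambda(\alpha S(t))-\tfrac12\big|\quad\text{for all }t .$$

**Remark.** From an even split, and along the same pay-off path, no symmetric dynamic generated by learning ever puts more players on the action with the higher cumulated pay-off than Eq. (5) does.

Two questions remain. One is whether the speed limit depends on admitting pay-offs that vary over time. The other is what happens with more actions. Let Assumption 1 hold for each of $n\ge2$ actions, let $x_i$ be the share of action $i$, and consider the replicator dynamics with speed $\beta>0$,

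$$\frac{dx_i}{dt}=\beta x_i\Big(u_i-\sum_jx_ju_j\Big). \tag{9}$$

**Theorem 5.** *Let Assumptions 1 and 2 hold with $n\ge2$ actions.*

*(a) Suppose that $\beta\le\alpha/\pi$, or that $n=2$ and $\beta\le\alpha$. For every interior initial state there is a learning rule under which the population solves Eq. (9) exactly, for all pay-off paths.*

*(b) Suppose that $\beta>\alpha$. There are two games with constant pay-offs and a number $\delta>0$, depending only on $n$ and $\alpha/\beta$, with the following property. Under every learning rule, in one of the two games, some share deviates at some time by at least $\delta$ from the solution of Eq. (9) that starts at the uniform distribution. This remains true if every meeting after time 0 reveals the game.*

**Remark.** With two actions the replicator dynamics of speed $\beta$ can therefore be learned if and only if

$$\gamma\ge\tfrac12\beta^2\sigma^2 .$$

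Fully informed advisers would do no better here than ordinary players. For $n\ge3$ we do not know the exact constant. The highest speed lies between $\alpha/\pi$ and $\alpha$, whatever the number of actions.

## 4. Frequency-dependent pay-offs—the limits of matching

Theorem 1 does not require $q$ to change slowly. In a large-population version of the littering game of Brenner and Witt (2003), littering (action 1) pays $6-8q$ and abstaining pays $4-8q$. Thus $r(t)=\Lambda(\alpha(z_0+2t))$ for every $\eta$. Starting from an even split, better communication only leads the players into the social trap sooner.

A different issue arises when past play shifts a mixed equilibrium. The matching law requires $\Delta=0$ while both actions are in use. Yet equal pay-offs cannot tell the players that the equilibrium has moved, much as fully revealing prices cannot reward the search for information in Grossman and Stiglitz (1980). Some violation of the matching law is unavoidable, and we can determine its order of magnitude.

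Consider the *crowding games* in Table 1. Action 1 is the use of a facility whose attraction $\theta(q)$ depends on past use, so that $\Delta=\theta(q)-r$.

**Table 1.** Row player's pay-offs in a crowding game

| | Use | Stay away |
|---|---|---|
| Use | $\theta(q)-1$ | $\theta(q)$ |
| Stay away | $0$ | $0$ |

**Assumption 3.** The state $q$ follows Eq. (1) with $q(0)=0$. The function $\theta:[0,1]\to[1/4,3/4]$ is unknown to the players, has Lipschitz constant at most 1, and satisfies $\theta(0)=1/2$.

The *matching gap* of a learning rule is the supremum of $|\Delta(t)|$ over all $t\ge0$ and all such $\theta$. The rule is no longer required to generate a dynamic of the form (6).

**Theorem 6.** *Let Assumptions 1–3 hold, with $\sigma^2(\eta+\gamma)\le1$. Every learning rule has a matching gap of at least*

$$\frac{\sigma\eta}{32\sqrt{\eta+\gamma}} .$$

*For $\gamma>0$, the leader rule with $z_0=0$ has a matching gap of at most $4\sigma\eta/\sqrt\gamma$.*

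**Remark.** If meetings are at least as frequent as the environment is fast, $\gamma\ge\eta$, the leader rule is optimal among all rules up to a universal factor. Without meetings the gap is at least $\sigma\sqrt\eta/32$, whereas selection at a fixed speed leaves a gap of order $\eta$. In slowly changing crowding games, individual learning and selection thus differ in the order of their errors.

## 5. Conclusions

Whether learning is equivalent to selection depends on communication. For two actions observed with Gaussian noise we have obtained a complete answer. Isolated learners generate no non-trivial evolutionary dynamic. Players who pool their experience in pairs and follow the leader generate the replicator dynamics exactly, and every other dynamic that can be learned arises from the same score through Eq. (7). Among these, apart from its own reversal, only the replicator dynamics reaches the speed limit. Logit choice and the learning rate, which are usually assumed, follow here from the way experience travels.

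The model has costs. The population is a continuum, both pay-offs are observed, and the players keep dated records, which asks more of them than melioration does. The generous information and memory strengthen the impossibility results, but they restrict the positive ones. The exact speed limit for three or more actions remains open.

## Appendix A

We write $\Phi$ for the standard normal distribution function and $\varphi_v$ for the centered normal density with variance $v$.

**Proof of Lemma 1.** Given the tree, $Z(t)-z_0-S(t)$ is a Wiener integral. At lag $s$ it averages $N(s)$ independent noises of intensity $\sigma$, so its variance is $V$.

The Yule process stays at size $l$ for a time $\xi_l/(\gamma l)$, independently for different $l$. This gives Eq. (3). In particular $V<\infty$ almost surely, and the integral in Eq. (2) converges. By Euler's product for the hyperbolic sine,

$$\mathbb E\,e^{ik\sqrt V\varepsilon}=\mathbb E\,e^{-k^2V/2}=\prod_{l\ge1}\Big(1+\frac{k^2}{\alpha^2l^2}\Big)^{-1}=\frac{\pi k/\alpha}{\sinh(\pi k/\alpha)} .$$

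This is the characteristic function of the logistic distribution $\Lambda(\alpha y)$. □

**Proof of Theorem 1.** By Lemma 1 and symmetry,

$$r(t)=\mathbb P\big(z_0+S(t)+\sqrt V\varepsilon>0\big)=\Lambda\big(\alpha(z_0+S(t))\big).$$

Since $\Lambda'=\Lambda(1-\Lambda)$, Eq. (5) holds almost everywhere, and everywhere if $\Delta$ is continuous. The identity holds for every pay-off path, so it holds for the path which the population itself produces in a game. □

**Proof of Theorem 2.** Let $N_s$ be the number of known observations at lag $s$. Then $N_0=1$, and given $N_s$ the increment $N_{s+1}-N_s$ is binomial with parameters $N_s$ and $\gamma$. Put $U=\gamma\sum_{s\ge0}1/N_s$.

We first show that $U$ converges in law to $\sum_l\xi_l/l^2$ as $\gamma\to0$. Fix $L$. With probability tending to one, the chain passes through each of the sizes $1,\dots,L$. Its holding time at $l$ is geometric with parameter $1-(1-\gamma)^l$. The sizes below $L$ therefore contribute $\sum_{l<L}\xi_l/l^2$ in the limit. The inequality $1/(1+y)\le1-y/2$ on $[0,1]$ gives

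$$\mathbb E[1/N_{s+1}\mid N_s]\le(1-\gamma/2)/N_s .$$

So the sizes from $L$ onwards contribute at most $2/L$ in expectation, for every $\gamma$. The convergence follows.

Given the tree, the error in the score is a sum of independent centered terms. Their variances add up to $\sigma^2\sum_sN_s^{-1}=2U/\alpha^2$. Their third absolute moments add up to at most $\mu\sum_sN_s^{-2}\le\mu\sum_sN_s^{-1}$.

The Berry–Esseen theorem bounds the uniform distance from the normal distribution function by an absolute constant $C$ times the second sum divided by the first to the power $3/2$. It extends to convergent series by truncation. With $y=z_0+\sum_{s=1}^t\Delta(s)$ we obtain

$$\Big|r(t)-\mathbb E\,\Phi\big(\alpha y/\sqrt{2U}\big)\Big|\le\mathbb E\min\Big\{1,\;C\mu\sigma^{-3}\sqrt{\gamma/U}\Big\}.$$

The right side tends to zero, because the limit of $U$ is strictly positive. By Lemma 1, $\sqrt{2U}\varepsilon$ converges in law to the continuous distribution $\Lambda$, so the distribution functions converge uniformly. □

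**Proof of Theorem 3.** For sufficiency, let a player choose action 1 with probability $G(V,Z(t))$, where $z_0=0$. She knows $V$ because she knows her tree. Lemma 1 gives $r(t)=Q(S(t))$, which solves Eq. (6).

For necessity, fix $r_0$ and a rule that generates the dynamic. Let $\psi\in[0,1]$ be its choice probability at time $t$. We use only paths with $u_1=-u_2=\Delta/2$. The processes $Y_1+Y_2$, the experience before time 0 and the random numbers then carry no information and can be averaged out. Thus $\psi$ depends only on the tree and on the increments of $Y_1-Y_2$ along its lines during $[0,t]$.

*Step 1: linearity.* Take $a,a'\in[-b,b]$ and $\lambda\in(0,1)$, and put $\bar a=\lambda a+(1-\lambda)a'$. Divide $[0,t]$ into $k$ equal intervals. Let $\Delta_k$ equal $a$ on the first fraction $\lambda$ of each interval and $a'$ on the rest.

Condition on the tree, whose total length over $[0,t]$ is finite. The functions $h_k=(\Delta_k-\bar a)/\sigma$ are bounded and tend weakly to zero in $L^2$ of this part of the tree. Under the constant path $\bar a$, let $W$ be the white noise on the tree, and write $\mathcal E(f)=\exp(W(f)-\|f\|^2/2)$. The likelihood ratio of $\Delta_k$ to $\bar a$ is $\mathcal E(h_k)$. These ratios are bounded in $L^2$, and

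$$\mathbb E\big[\mathcal E(h_k)\mathcal E(f)\big]=e^{\langle h_k,f\rangle}\to1\quad\text{for every }f .$$

The variables $\mathcal E(f)$ span a dense subspace of $L^2$, so $\mathcal E(h_k)\to1$ weakly. Hence the conditional expectation of $\psi$ under $\Delta_k$ tends to that under $\bar a$. By bounded convergence the same holds for $r(t)$.

On the other hand, Eq. (6) gives

$$r(t)=r_0+t\big[\lambda F(r_0,a)+(1-\lambda)F(r_0,a')\big]+O(t^2)$$

under $\Delta_k$, uniformly in $k$, and $r(t)=r_0+tF(r_0,\bar a)+O(t^2)$ under $\bar a$. Letting $k\to\infty$ and then $t\to0$ shows that $F(r_0,\cdot)$ is affine. It vanishes at zero, and $r_0$ was arbitrary. So $F(r,\Delta)=m(r)\Delta$ with $m$ Lipschitz.

The constant paths $\pm b$ now provide a solution $Q:\mathbb R\to[0,1]$ of $Q'=m(Q)$ with $Q(0)=r_0$. By uniqueness of solutions, $r(t)=Q(S(t))$ for all admissible paths.

*Step 2: removing the bound on pay-offs.* Divide $[0,t]$ into $M$ cells of length $h=t/M$. For $a\in\mathbb R^M$, let $R(a)$ be the value of $r(t)$ when $\Delta=a_j$ on cell $j$. Let $L_j$ be the total length of the tree in cell $j$, and $X_j$ the sum of the increments of $Y_1-Y_2$ over all lines in that cell. With $\mathbb E_0$ denoting expectation under $\Delta=0$,

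$$R(a)=\mathbb E_0\Big[\psi\exp\Big(\sigma^{-2}\sum_j\big(a_jX_j-\tfrac12a_j^2L_j\big)\Big)\Big]. \tag{A.1}$$

Given the tree, the expectation is an entire function of $a\in\mathbb C^M$, with modulus at most

$$\exp\big(|\operatorname{Im}a|^2\,tN(t)/(2\sigma^2)\big).$$

Since $N(t)$ is geometrically distributed, this bound is integrable for small $|\operatorname{Im}a|$. Thus $R$ is real-analytic on $\mathbb R^M$.

On the cube $(-b,b)^M$ we have $R(a)=Q(h\sum_ja_j)$, so all first partial derivatives of $R$ agree there. By analyticity they agree everywhere, and $R$ depends only on $\sum_ja_j$. Consequently

$$R(a)=Q(y)\quad\text{whenever}\quad y=h\sum_ja_j,\;\;|y|<bt . \tag{A.2}$$

*Step 3: a diffuse prior.* Let $\mathbf 1=(1,\dots,1)$, and let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. Draw $ha$, independently of the tree, from the normal law with mean $(y/M)\mathbf 1$ and covariance $\tau^2P$. For $|y|<bt$, the expectation of $\psi$ is still $Q(y)$ by Eq. (A.2).

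Given the tree, the vector $D$ with entries $hX_j/L_j$ is sufficient for $a$, by Eq. (A.1). Under the prior it is normal with mean $(y/M)\mathbf 1$ and covariance

$$\Sigma=\operatorname{diag}(\sigma^2h^2/L_j)+\tau^2P .$$

The generalized least squares estimator of $y$ is therefore sufficient for $y$. It is normal with mean $y$ and variance

$$V'=\min\{w^{\mathsf T}\Sigma w:\;w\cdot\mathbf 1=M\}.$$

By sufficiency, the conditional expectation of $\psi$ given the tree and this estimator does not depend on $y$. Averaging it over trees with the same $V'$ gives a measurable function $G'$ with values in $[0,1]$ such that

$$Q(y)=\mathbb E\,G'\big(V',\,y+\sqrt{V'}\varepsilon\big),\qquad|y|<bt . \tag{A.3}$$

As $\tau\to\infty$, the minimizing $w$ tends to $\mathbf 1$, so $V'\to\sum_j\sigma^2h^2/L_j$. As $M\to\infty$, this sum tends to $\sigma^2\int_0^tds/N(s)$, because $N$ has finitely many jumps on $[0,t]$. As $t\to\infty$, the integral tends to $V$.

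*Step 4: passage to the limit.* Let $\gamma>0$. Choose a sequence of parameters $(t_k,M_k,\tau_k)$ with $t_k\to\infty$ such that the variances $V_k$ tend to $V$ in probability. Let $G_k$ be the corresponding functions, and define on $(0,\infty)\times\mathbb R$ the measures

$$\nu_k(dv,dz)=G_k(v,z)\,\mathbb P(V_k\in dv)\,dz .$$

They are locally bounded, so a subsequence converges vaguely. Its limit $\nu$ is dominated by $\mathbb P(V\in dv)\,dz$ and hence has a density $G$ with values in $[0,1]$.

For fixed $y$ and large $k$, Eq. (A.3) reads $Q(y)=\int\varphi_v(z-y)\,d\nu_k$. The laws of $V_k$ are tight in $(0,\infty)$, so the contribution from outside a large compact set is small, uniformly in $k$. We may pass to the limit and obtain Eq. (7).

If $\gamma=0$, take $M=1$. Then $V'=\sigma^2t$, and Eq. (A.3) gives $|Q(y)-Q(0)|\le|y|/(\sigma\sqrt t)$ for all large $t$. So $Q$ is constant and $m(r_0)=0$ for every $r_0$. □

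**Proof of Theorem 4.** For $y_1<y_2$, Eq. (7) gives

$$Q(y_2)-Q(y_1)=\mathbb E\int G(V,z)\big[\varphi_V(z-y_2)-\varphi_V(z-y_1)\big]\,dz .$$

For every $V$, the bracket has the sign of $z-\bar y$, where $\bar y=(y_1+y_2)/2$. The expression is therefore maximal if and only if $G$ is almost everywhere the indicator of $z>\bar y$. In that case $Q(y)=\Lambda(\alpha(y-\bar y))$ by Lemma 1, and the maximum equals $\tanh(\alpha(y_2-y_1)/4)$. This $Q$ takes every value in $(0,1)$, so $m(r)=\alpha r(1-r)$ throughout. Replacing $G$ by $1-G$ gives the lower bound and the case of the minus sign.

We have $\mathbb EV^{-1/2}<\infty$, because $V\ge2\xi_1/\alpha^2$. Hence we may differentiate Eq. (7):

$$m(r_0)=Q'(0)=\mathbb E\int G(V,z)\,\frac zV\,\varphi_V(z)\,dz .$$

The same argument with $\bar y=0$ gives $|m(r_0)|\le\alpha/4$, with the same cases of equality.

Under symmetry and $r_0=1/2$, uniqueness of solutions implies $Q(-y)=1-Q(y)$. Taking $y_2=-y_1=|S(t)|$ proves the last claim. □

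**Proof of Theorem 5.** (a) For $n=2$, discard each meeting independently with probability $1-\beta^2/\alpha^2$ and apply Theorem 1 to the remaining tree.

For general $n$, put $c=\beta^2/(2\alpha^2)$ and $p_i(w)=e^{w_i}/\sum_je^{w_j}$. The solution of Eq. (9) is $p(w(t))$, where $w_i(t)=\ln x_i(0)+\beta\int_0^tu_i(s)\,ds$. A player can compute

$$\hat w_i=\ln x_i(0)+\beta\int_{-\infty}^td\bar Y_i .$$

As in Lemma 1, $\hat w$ is distributed as $w(t)+\sqrt{U_\infty}\,\varepsilon$, where $\varepsilon$ is now standard normal in $\mathbb R^n$ and $U_L=2c\sum_{l\le L}\xi_l/l^2$. We need a probability vector $G(w)$ such that

$$\mathbb E\,G\big(w+\sqrt{U_\infty}\,\varepsilon\big)=p(w)\quad\text{for all }w. \tag{A.4}$$

Let $\nabla^2$ be the Laplacian in $w$. Smoothing with noise of variance $2c\xi_l/l^2$ is the heat semigroup at an exponential time. It therefore inverts $1-c\nabla^2/l^2$ on bounded smooth functions with bounded derivatives, which include all polynomials in $p$. Thus

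$$G_L=\prod_{l\le L}\Big(1-\frac{c\nabla^2}{l^2}\Big)p\quad\text{satisfies}\quad\mathbb E\,G_L\big(w+\sqrt{U_L}\,\varepsilon\big)=p(w). \tag{A.5}$$

Expand $G_L=\sum_{k\ge0}a_{k,L}(-c\nabla^2)^kp$. By Euler's product, the non-negative coefficients $a_{k,L}$ increase to $\pi^{2k}/(2k+1)!$ as $L\to\infty$.

For a monomial $p^\kappa=\prod_ip_i^{\kappa_i}$ of degree $K\ge1$ we have

$$\nabla\ln p^\kappa=\kappa-Kp,\qquad\nabla^2\ln p^\kappa=-K(1-|p|^2),$$

where $|\cdot|$ is the Euclidean norm. Using $\sum_jp_j=1$ we obtain

$$\nabla^2p^\kappa=\sum_{j,j'}d_{jj'}\,p^\kappa p_jp_{j'},\qquad d_{jj'}=|\kappa|^2-K-K(\kappa_j+\kappa_{j'})+K(K+1)\mathbf 1_{j=j'} .$$

For $j=j'$ the coefficient lies in $[0,2K^2]$. For $j\ne j'$ it lies in $[-K-K^2,K^2]$. So $|d_{jj'}|\le2K^2$ in both cases. Iterating from $K=1$, with the degree rising by two each time, gives

$$\big|(\nabla^2)^kp_i\big|\le2^k\big(1\cdot3\cdots(2k-1)\big)^2p_i .$$

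The hypothesis $\beta\le\alpha/\pi$ means $2\pi^2c\le1$. The terms of $G_{L,i}$ with $k\ge1$ are then bounded in absolute sum by

$$p_i\sum_{k\ge1}\frac{\big(1\cdot3\cdots(2k-1)\big)^2}{(2k+1)!}=p_i\,(\arcsin1-1)<p_i .$$

Hence $G_L$ converges uniformly to a continuous function $G$ with non-negative components. They sum to one, since $\nabla^2$ annihilates $\sum_ip_i$. Letting $L\to\infty$ in Eq. (A.5) gives Eq. (A.4). Choosing actions with the probabilities $G(\hat w)$ is the required rule.

(b) In game I, action 1 pays $\beta\sigma^2$ and all others pay 0. In game II, action 2 pays $\beta\sigma^2$ and all others pay 0. Put $s=\beta^2\sigma^2t$. The solutions of Eq. (9) from the uniform distribution satisfy

$$\big(1-x_1^{\rm I}(t)\big)+x_1^{\rm II}(t)\le ne^{-s}.$$

A fraction $e^{-\gamma t}=\exp(-\alpha^2s/(2\beta^2))$ of the players has no meeting in $(0,t]$. For such a player, the increment of $Y_1-Y_2$ over $[0,t]$ is sufficient for the game. It is normal with mean $\pm\beta\sigma^2t$ and variance $\sigma^2t$. By the Neyman–Pearson lemma, her probability of avoiding action 1 in game I and her probability of choosing it in game II add up to at least $2\Phi(-\sqrt s)$.

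The deviations from Eq. (9) in the two games thus add up to at least

$$2\exp\Big(-\frac{\alpha^2s}{2\beta^2}\Big)\Phi(-\sqrt s)-ne^{-s}.$$

Since $\Phi(-\sqrt s)\sim e^{-s/2}/\sqrt{2\pi s}$ and $\alpha<\beta$, this is positive for some $s$ depending only on $n$ and $\alpha/\beta$. Take $\delta$ to be half its value. The content of meetings after time 0 was not used. □

**Proof of Theorem 6.** Consider two pay-off paths with $u_2=0$ and with $u_1$ equal to $\Delta$ and $\tilde\Delta$, respectively. Since $\mathbb EN(s)=e^{\gamma s}$, the relative entropy between the two laws of a player's information at time $t$ is $\sigma^{-2}\int_0^te^{\gamma(t-s)}(\Delta-\tilde\Delta)^2ds$. By Pinsker's inequality, the squared total variation distance is at most half the relative entropy. So, for every rule,

$$|r(t)-\tilde r(t)|^2\le\frac1{2\sigma^2}\int_0^te^{\gamma(t-s)}\big(\Delta(s)-\tilde\Delta(s)\big)^2ds . \tag{A.6}$$

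In a crowding game, $\Delta$ depends on past values of $r$ in a Lipschitz manner. Picard iteration with Eq. (A.6) therefore shows that every rule determines a unique population path.

Let $g$ be the matching gap of a rule. The asserted lower bound is at most $1/32$, so we may assume $g\le1/8$. Put $T=1/(\eta+\gamma)$, and compare the games with $\theta\equiv1/2$ and $\tilde\theta(q)=1/2+\min\{q,1/4\}$.

In the second game $\tilde r\ge1/2-g\ge3/8$. Since $\eta T\le1$, Eq. (1) gives

$$\tilde q(T)\ge\tfrac38\big(1-e^{-\eta T}\big)\ge\eta T/8 .$$

In each game the share lies within $g$ of the current value of $\theta$. Therefore

$$\tilde r(T)-r(T)\ge\eta T/8-2g .$$

On the other hand, $|\Delta-\tilde\Delta|\le2g$ and $\int_0^Te^{\gamma s}ds\le2T$. So Eq. (A.6) gives $|\tilde r(T)-r(T)|\le2g\sqrt T/\sigma$. Since $\sqrt T\ge\sigma$, we obtain $\eta T/8\le4g\sqrt T/\sigma$. This is the lower bound.

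Under the leader rule with $z_0=0$ we have $r(0)=1/2$ and $\Delta(0)=0$. By Eq. (5), $r$ stays in $[1/4,3/4]$, so $r(1-r)\ge3/16$. Almost everywhere,

$$\frac{d\Delta}{dt}=\frac{d\theta(q)}{dt}-\alpha r(1-r)\Delta,\qquad\Big|\frac{d\theta(q)}{dt}\Big|\le\eta .$$

Variation of constants gives $|\Delta|\le16\eta/(3\alpha)\le4\sigma\eta/\sqrt\gamma$. □
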